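# Optimal Gaussian Approximation for Measures of Deviation in Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Limit laws for the maximal and quadratic deviations of a kernel estimate are commonly derived by coupling the normalized estimate with a Gaussian process. The known error bounds are of order $(nh)^{-1/2}$ times logarithms. We study the smallest possible error in probability for the centered Mack–Müller estimate of $r^{(p)}$ with known design density. The model is of location-scale type, with Lipschitz coefficients and errors having a moment of order $m>16$.

Let $K^{(p)}$ be piecewise polynomial, and let its first discontinuous derivative have order $\nu\ge1$. For $nh^2\ge1$ we attain the error $(nh)^{-1/2}(nh^2)^{-\nu/2}$, with no logarithm. If $\mathbb E(Y^3|X)$ does not vanish identically, this order is optimal in both the uniform and the quadratic norm. Under the same condition, if $h=n^{-\tau}$ with $1/2<\tau<1-2/m$, no coupling improves on $(nh)^{-1/2}\log n$ in the uniform norm. Kernel density estimates are a special case.

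*Key words and phrases*: strong approximation, kernel estimates, derivative, lower bound, quantile coupling, relative entropy.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$. Write $f$ for the density of $X$, $r(x)=\mathbb E(Y|X=x)$ and $s(x)=\mathbb E(Y^2|X=x)$. When $f$ is known, the estimate of $r^{(p)}$ due to Mack and Müller (1989) is

$$r_{n,p}(t)=\frac1{nh^{p+1}}\sum_{i=1}^nK^{(p)}\Big(\frac{t-X_i}h\Big)V_i,\qquad V_i=\frac{Y_i}{f(X_i)},$$

where $K$ is a kernel and $h=h_n\to0$. Put

$$U_n(t)=(nh^{2p+1})^{1/2}\{r_{n,p}(t)-\mathbb Er_{n,p}(t)\},\qquad 0\le t\le1,$$

and let $Z_n$ be the centered Gaussian process with the same covariance.

Diack (1999) builds tests of specification, significance, monotonicity and convexity on uniform and quadratic measures of deviation, for $h=n^{-\tau}$ with $\tau<1/2$. Following Bickel and Rosenblatt (1973), he obtains their limit laws from a coupling. His formula (11) approximates $U_n$, with the $V_i$ truncated at a level $a_n$, with the error

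$$\mathcal O_p\big(a_n(nh)^{-1/2}(\log n)^2\big).\tag{1}$$

This allows a weaker assumption than that of Johnston (1982), because the approximation of Tusnády (1977) takes the place of that of Révész (1976). We ask how much further the error can be reduced.

For density estimates, the theorem of Komlós, Major and Tusnády (1975), KMT for short, gives $(nh)^{-1/2}\log n$. Koltchinskii (1994) and Rio (1994) extend the method to classes of functions. Cattaneo and Yu (2025) treat regression processes and reach $(nh)^{-1/2}$, up to logarithms, for one covariate. Chernozhukov, Chetverikov and Kato (2014) couple the supremum alone. We know of no published bound for the whole process of smaller order than $(nh)^{-1/2}$. Since the KMT rate is optimal for the empirical distribution function, one might expect that none exists.

We show that a power of $n$ can be gained throughout the range $\tau<1/2$, and we find the exact order under a skewness condition. For $p=0$ and $h=n^{-1/5}$, the KMT order is $n^{-2/5}\log n$. The optimal order is $n^{-7/10}$ for the Epanechnikov kernel and $n^{-1}$ for the biweight kernel. We also show that the gain disappears when $\tau$ passes $1/2$.

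The reason for the threshold is as follows. Divide the line into $D$ cells holding about $N=n/D$ observations each. In each cell the unnormalized sums can be coupled with a bounded error. A drift added to the Gaussian noise of the next cell cancels the polynomial moments of this error, so that a smooth kernel hardly sees it. The drifts cost $D/N$ in relative entropy, which is small when $D$ is a small multiple of $\sqrt n$. On finer scales the skewness of the observations can be detected, and this yields the lower bounds.

Several ingredients are borrowed. The dyadic quantile scheme is that of KMT, and its combination with Haar expansions is due to Koltchinskii and Rio. For refined quantile inequalities see Mason and Zhou (2012). The role of $\sqrt n$ cells in the normal approximation of a multinomial law appears in Carter (2002). Steering a coupling by an adapted drift is familiar in ergodic theory (Hairer, Mattingly and Scheutzow 2011). Passing rounding errors forward so that their moments cancel is the principle of sigma-delta quantization (Daubechies and DeVore 2003).

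Section 2 states the assumptions and the theorems. Section 3 draws the consequences for test statistics, and Section 4 contains the proofs.

## 2 Uniform and quadratic approximation

We write $\|\cdot\|$ and $\|\cdot\|_2$ for the uniform and quadratic norms on $[0,1]$. Fix $\eta>0$ and put $J=[-\eta,1+\eta]$ and $H=K^{(p)}$. For an integer $\nu\ge1$, let $[g]_\nu$ be the total variation of the distributional derivative $g^{(\nu+1)}$ on $\mathbb R$.

*Assumptions on the observations:*

(B1) $Y=r(X)+\sigma(X)\varepsilon$, where $\varepsilon$ is independent of $X$, $\mathbb E\varepsilon=0$, $\mathbb E\varepsilon^2=1$ and $\mathbb E|\varepsilon|^m<\infty$ for some $m>16$.

(B2) On a neighbourhood of $J$, the functions $f,r,\sigma$ are Lipschitz, and $f$ and $s=r^2+\sigma^2$ are positive.

*Assumptions on the kernel:*

(B3) $H$ is continuous, vanishes outside $[-1,1]$, and $0<[H]_\nu<\infty$.

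(B3′) In addition, $H$ is piecewise polynomial with finitely many knots, and $H^{(\nu)}$ has a jump.

*Assumption on the skewness, for the lower bounds only:*

(B4) $\mathbb E(Y^3|X=x)\ne0$ for some $x\in[0,1]$.

The law of $\varepsilon$ may be discrete. A kernel proportional to $(1-x^2)_+^\mu$, with an integer $\mu>p$, satisfies (B3′) with $\nu=\mu-p$. For symmetric errors $\mathbb E(Y^3|X)=r^3+3r\sigma^2$, so (B4) holds unless $r$ vanishes on $[0,1]$. The choice $r=f$, $\sigma=0$ gives $V=1$. Thus kernel estimates of a density and of its derivatives are included, with $m$ arbitrary.

**Approximation theorems**

For bounded $g$ vanishing outside $J$, put

$$S_n(g)=\sum_{i=1}^n\{g(X_i)V_i-\mathbb Eg(X)V\},$$

and let $G_n(g)$ be the centered Gaussian process with the same covariance. Let $\mathcal G_\nu$ be the set of continuous $g$ that vanish outside $J$ and satisfy $[g]_\nu\le1$. Define

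$$\rho_n=(nh)^{-1/2}(nh^2)^{-\nu/2}.$$

**Theorem 1.** *Suppose (B1) and (B2) hold, and let $\nu\ge1$. For each $n$, the sample and $G_n$ can be defined on one probability space in such a way that*

$$\sup_{g\in\mathcal G_\nu}|S_n(g)-G_n(g)|=\mathcal O_p(n^{-\nu/2}).\tag{2}$$

*In particular, under (B3), $\|U_n-Z_n\|=\mathcal O_p(\rho_n)$ for every sequence $h\to0$.*

For a given $\nu$, the coupling depends on neither the kernel nor the bandwidth. Unlike (1), the bound contains no truncation level, although $Y$ may be unbounded. If $H$ is infinitely differentiable and $h=n^{-\tau}$ with $\tau<1/2$, any prescribed power of $1/n$ can be attained.

The order $\rho_n$ cannot be reduced, even in the quadratic norm.

**Theorem 2.** *Suppose (B1), (B2), (B3′) and (B4) hold, $h\to0$ and $nh^2\ge1$. Then, for any couplings of $U_n$ and $Z_n$,*

$$\lim_{c\downarrow0}\ \limsup_{n\to\infty}\ \mathbb P\{\|U_n-Z_n\|_2\le c\rho_n\}=0.$$

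For smaller bandwidths, smoothness of the kernel no longer gives an improvement on the KMT order.

**Theorem 3.** *Suppose (B1), (B2), (B3) and (B4) hold, and $h=n^{-\tau}$ with $1/2<\tau<1-2/m$. There is $c>0$ such that, for any couplings,*

$$\mathbb P\{\|U_n-Z_n\|\ge c(nh)^{-1/2}\log n\}\to1.$$

For density estimates the KMT theorem attains this bound. In that case, under (B2) and (B3′), the optimal uniform order is therefore known for all $0<\tau<1$. It is $\rho_n$ for $\tau\le1/2$ and $(nh)^{-1/2}\log n$ for $\tau>1/2$. We make no claim of optimality when (B4) fails.

## 3 Application to nonparametric tests

### 3.1 Transfer of limit laws

Remark 7 of Diack (1999), which comes from Bickel and Rosenblatt, transfers the limit law of a Lipschitz functional from one process to another. Theorems 1 and 2 show how large the Lipschitz constant may be.

**Corollary 4.** *Let the assumptions of Theorem 2 hold.*

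(1) *If $\gamma_n\rho_n\to0$ and $\Psi_n:C[0,1]\to\mathbb R$ is $\gamma_n$-Lipschitz, then $\Psi_n(U_n)$ and $\Psi_n(Z_n)$ have the same limit law whenever one of them has a limit law.*

(2) *If $\gamma_n\rho_n\to\infty$, there are $\gamma_n$-Lipschitz functionals with $\Psi_n(U_n)\to1$ and $\Psi_n(Z_n)\to0$ in probability.*

Part (1) is immediate from Theorem 1. In part (2), Theorem 2 shows that the infimum over couplings of $\mathbb E\min(1,\gamma_n\|U_n-Z_n\|)$ tends to one. Kantorovich–Rubinstein duality then provides $\gamma_n$-Lipschitz functionals with values in $[0,1]$ and $\mathbb E\Psi_n(U_n)-\mathbb E\Psi_n(Z_n)\to1$.

### 3.2 The test statistics

Up to constants, the stochastic parts of Diack's statistics are

$$(\log n)^{1/2}\|(f/s)^{1/2}U_n\|\qquad\text{and}\qquad h^{-1/2}\|(f/s)^{1/2}U_n\|_2^2,$$

with a one-sided supremum for monotonicity and convexity. Under (B1)–(B3) they differ from their Gaussian versions by

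$$\mathcal O_p\big(\rho_n(\log n)^{1/2}\big)\qquad\text{and}\qquad\mathcal O_p\big((nh^2)^{-(\nu+1)/2}\big)$$

respectively. For the second bound we use $\|U_n\|_2+\|Z_n\|_2=\mathcal O_p(1)$. The approximation step of both limit theorems thus requires only $nh^2\to\infty$.

Like (1), these are bounds in probability. They do not give the same rates in mean or for the error in the level of a test. The bias and the estimation of $f$ are separate sources of error, which we do not consider.

## 4 Proofs

The letters $c,C$ denote positive constants that may depend on the model, on $\nu$ and on the kernel. An event is *negligible* if its probability is $O(n^{-A})$ for every $A$.

We use Bernstein's inequality in the following form. A centered sum or Poisson integral with variance $\mathsf v$ and terms bounded by $A$ exceeds $y$ in absolute value with probability at most $2\exp\{-cy^2/(\mathsf v+Ay)\}$. Its $L_q$ norm is therefore at most $C_q(\sqrt{\mathsf v}+A)$.

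### 4.1 Three lemmas

Let $S$ have distribution function $F$, and let $\upsilon$ be an independent uniform variable. The *normal score* of $S$ is the standard normal variable $z$ defined by $\Phi(z)=F(S-)+\upsilon\{F(S)-F(S-)\}$. The first lemma is a form of Cramér's theorem.

**Lemma 5.** *Let $S$ be a sum of independent centered variables $\zeta_i$ with $|\zeta_i|\le a$, where $a\ge1$. Put $\varsigma^2=\mathbb ES^2$ and $\kappa=\mathbb ES^3/\varsigma^2$, and suppose $\sum\mathbb E|\zeta_i|^3\le B\varsigma^2$. There are $c,C$ depending only on $B$ such that, if $\ell\ge1$ and $a\ell^3\le c\varsigma$, then*

$$|S-\varsigma z-\kappa z^2/6|\le C\quad\text{on }\{|z|\le\ell\}.$$

*The same holds for a centered Poisson variable, with $a=\kappa=1$.*

**Proof.** Let $\Lambda(\lambda)=\log\mathbb Ee^{\lambda S}$. For $|\lambda|\le1/a$ we have $|\Lambda^{(4)}|\le Ca\varsigma^2$, and hence $|\Lambda'''|\le C\varsigma^2$. Given $0\le x\le2\ell$, solve $\Lambda'(\lambda)=x\varsigma$. Both $\lambda\varsigma$ and $\lambda\Lambda''(\lambda)^{1/2}$ equal $x+O(x^2/\varsigma)$, and

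$$\Lambda(\lambda)-\lambda x\varsigma=-\frac{x^2}2+\frac{\kappa x^3}{6\varsigma}+O(ax^4/\varsigma^2).$$

The last remainder is $O(x/\varsigma)$. Under the law tilted by $e^{\lambda S}$ the Berry–Esseen error is $O(1/\varsigma)$. With $\bar\Phi=1-\Phi$ and $\mathcal M(y)=e^{y^2/2}\bar\Phi(y)$, it follows that

$$\mathbb P(S>x\varsigma)=e^{\Lambda(\lambda)-\lambda x\varsigma}\big\{\mathcal M\big(\lambda\Lambda''(\lambda)^{1/2}\big)+O(1/\varsigma)\big\}.$$

For $y\ge0$ we have $\mathcal M(y)\asymp(1+y)^{-1}$ and $(\log\mathcal M)'(y)=O((1+y)^{-1})$. Therefore

$$\log\mathbb P(S>x\varsigma)=\log\bar\Phi(x)+\frac{\kappa x^3}{6\varsigma}+O\Big(\frac{1+x}\varsigma\Big).$$

The same argument applies to $\mathbb P(S\ge x\varsigma)$ and to $-S$. Now $-(\log\bar\Phi)'(x)$ equals $x+O((1+x)^{-1})$ and is of order $1+x$. Hence, for $|y|\le2\ell$, both $F(y\varsigma)$ and $F(y\varsigma-)$ have the form

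$$\Phi\big(y-\kappa y^2/(6\varsigma)+O(1/\varsigma)\big).$$

On $\{|z|\le\ell\}$, monotonicity gives $|y|\le2\ell$ for $y=S/\varsigma$. Thus $\varsigma z=S-\kappa y^2/6+O(1)$, and $y^2-z^2=O(\ell^3/\varsigma)=O(1)$.

Only the bounds on $\Lambda$ and the tilted Berry–Esseen bound were used, and these also hold in the Poisson case. ■

**Lemma 6.** *Let $z_1,\dots,z_k$ be adapted to a filtration $(\mathcal F_i)$, with $z_i$ standard normal and independent of $\mathcal F_{i-1}$. Let $\alpha_i$ be an $\mathcal F_{i-1}$-measurable Lipschitz function with $|\alpha_i'|\le1/2$. The relative entropy of the law of $(z_i+\alpha_i(z_i))_{i\le k}$ with respect to the standard normal law is at most*

$$\sum_i\mathbb E\{\alpha_i(z_i)^2+\alpha_i'(z_i)^2\}.$$

**Proof.** For one deterministic $\alpha$, a change of variables gives the entropy $\mathbb E\{z\alpha+\alpha^2/2-\log(1+\alpha')\}$. Use $\mathbb Ez\alpha(z)=\mathbb E\alpha'(z)$ and the inequality $y-\log(1+y)\le y^2$ for $|y|\le1/2$. The general case follows from the chain rule and the convexity of relative entropy. ■

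We call the $i$-th term the *cost* of $\alpha_i$. The bound extends to countably many coordinates, because relative entropy is the supremum of its values on finite subfamilies.

A *subcoupling* of two laws is a measure whose marginals are bounded above by these laws. It can always be completed to a coupling.

**Lemma 7.** *Let $\mu_n,\mu_n'$ be laws on a Polish space with continuous pseudometrics $d_n$. Suppose that for every $\epsilon>0$ there are a number $A$ and couplings with $\limsup_n\mathbb P(d_n>A)\le\epsilon$. Then there is one sequence of couplings with $d_n=\mathcal O_p(1)$.*

**Proof.** Let $\omega_n(\lambda)$ be the optimal transport cost for $\min(1,\lambda d_n)$. It tends to zero with $\lambda$ for each $n$. By the hypothesis, it does so uniformly in $n$.

Suppose we have subcouplings carried by $\{d_n\le A\}$, with $A$ independent of $n$. By Kantorovich–Rubinstein duality, the unmatched parts of $\mu_n$ and $\mu_n'$ have transport cost at most $\omega_n(\lambda)+\lambda A$. Choose $\lambda$ so that this is below $2^{-k}$ for all $n$, and add the part of an optimal plan that lies in $\{d_n\le1/\lambda\}$. The unmatched mass is now below $2^{-k}$.

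Start from the zero measure and repeat this for $k=1,2,\dots$. The increasing limits are the required couplings. ■

### 4.2 Proof of Theorem 1

Fix $M\ge1$, and put $N=\lceil M\sqrt n\rceil$ and $b=N/n$. We shall construct couplings for which

$$\mathbb P\Big\{\sup_{g\in\mathcal G_\nu}|S_n(g)-G_n(g)|>Cb^\nu\Big\}\le C/M+o(1).\tag{3}$$

Constants do not depend on $M$, but $n$ is taken large in terms of $M$.

• **Poisson cells and truncation**

Starting at $-\eta$, take consecutive intervals $J_1,\dots,J_D$ of $X$-probability $b$, where $D$ is the least integer for which the first $D-1$ of them cover $J$. Their lengths are of order $b$, and

$$D/N\le M^{-2},\qquad\pi_n:=Db\to\mathbb P(X\in J)<1.$$

Until the last step, the sample size is Poisson with mean $n$. The cells are then independent, with Poisson counts $n_k$ of mean $N$.

Consider one cell, and omit its index where possible. Its design points are $x_k(u_i)$, where the $u_i$ are uniform on $[0,1]$ and $x_k$ is the conditional quantile function. The derivative $x_k'=b/f(x_k)$ has variation $O(b^2)$. Put

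$$v(u)=(r/f,\ \sigma/f)(x_k(u))\in\mathbb R^2,\qquad v_0=v(0).$$

Then $c\le|v|\le C$ and $|v-v_0|\le Cb$. For $w=(w_1,w_2):[0,1]\to\mathbb R^2$ define

$$\xi(w)=\sum_{i\le n_k}\{w_1(u_i)+w_2(u_i)\varepsilon_i\}-N\int_0^1w_1 .$$

This has the covariance of $\sqrt NW(w)$, where $W(w)=\int w\cdot dW$ for a planar Brownian motion $W$. The Poisson version of $S_n(g)$ is $\sum_k\xi_k((g\circ x_k)v)$.

Let $a=n^{1/m}$, and let $\varepsilon^*$ be $\varepsilon1_{\{|\varepsilon|\le a\}}$ standardized to mean zero and variance one. With probability tending to one, all $|\varepsilon_i|\le a$ and all $n_k\le2N$. On this event $|\varepsilon_i-\varepsilon_i^*|\le Ca^{3-m}$. Replacing $\varepsilon$ by $\varepsilon^*$ therefore changes every $\xi_k(w)$ by at most $CNa^{3-m}\sup|w|=o(1)\sup|w|$. In proving (7) below, we may thus assume $|\varepsilon|\le2a$ and $\mathbb E|\varepsilon|^m\le C$.

• **Dyadic construction in a cell**

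Since $m>16$, we can choose $\delta>0$ with $4/m<1/4-\delta$. Take $L$ with $n^{1/4+\delta}\le2^L<2n^{1/4+\delta}$. Then $N_j:=N2^{-j}\ge a^4$ for $j\le L$.

Put $V_i^0=v_0\cdot(1,\varepsilon_i)$. For a dyadic interval $I$ of length $2^{-j}$, $0\le j<L$, let $\chi_I$ be $1$ on its left half, $-1$ on its right half and $0$ elsewhere. Define

$$R_I=\xi(\chi_Iv_0)=\sum_i\chi_I(u_i)V_i^0,\qquad\varsigma_I^2=\sum_{u_i\in I}(V_i^0)^2,\qquad\bar\varsigma_j^2=\mathbb E\varsigma_I^2=N_j|v_0|^2 .$$

We reveal first the count $n_k$, then all the $\varepsilon_i$, and then the signs $\chi_I(u_i)$. The intervals $I$ are taken level by level, and from left to right within a level. Given the past, $R_I$ is a sum of known numbers with independent symmetric signs, and its variance is $\varsigma_I^2$.

Let $z_{(1)},z_{(2)},z_I$ be the normal scores of $n_k-N$, $\sum\varepsilon_i$ and $R_I$, each computed from the conditional law given the past. Each score is standard normal and independent of its past.

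The functions $(1,0)$, $(0,1)$ and $2^{j/2}\chi_Iv_0/|v_0|$ are orthonormal in $L_2([0,1];\mathbb R^2)$. Complete them to a basis. Let $W$ be the white noise whose coordinates on these functions are the scores, and whose other coordinates are further independent normal variables.

Put $\ell=\log n$. Let $\mathcal A$ be the event that all scores are at most $\ell$ in absolute value, that $|n_k-N|\le N/4$, and that for every $I$

$$|\varsigma_I^2-\bar\varsigma_j^2|\le\bar\varsigma_j^2/4,\qquad\sum_{u_i\in I}|V_i^0|^3\le CN_j .$$

As $N_j\ge a^4$, Bernstein's inequality shows that $\mathcal A^c$ is negligible. On $\mathcal A$ all the conditional standard deviations exceed $ca^2$, which is of larger order than $a\ell^3$. With $\kappa=\mathbb E\varepsilon^3$, Lemma 5 gives on $\mathcal A$

$$\begin{aligned}n_k-N&=\sqrt Nz_{(1)}+z_{(1)}^2/6+O(1),\\ \textstyle\sum\varepsilon_i&=\sqrt{n_k}\,z_{(2)}+\kappa z_{(2)}^2/6+O(1),\\ \theta_I&:=R_I-\varsigma_Iz_I=O(1).\end{aligned}\tag{4}$$

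We also have

$$\mathbb E|\theta_I|^{16}+\mathbb E|\varsigma_I-\bar\varsigma_j|^{16}\le C.\tag{5}$$

For the first term, use (4) on $\mathcal A$ and the Cauchy–Schwarz inequality on $\mathcal A^c$. For the second, note that $|\varsigma_I-\bar\varsigma_j|\le|\varsigma_I^2-\bar\varsigma_j^2|/\bar\varsigma_j$. The $L_{16}$ norm of this ratio is at most $C(\sqrt{N_j}+a^2)/\sqrt{N_j}\le C$.

• **Removal of the large errors**

To obtain errors that are bounded simultaneously in all cells, we replace each score $z$ by $\tilde z=z+\alpha(z)$. For the first two scores take

$$\alpha_{(1)}(z)=\frac{\min(z^2,\ell^2)}{6\sqrt N},\qquad\alpha_{(2)}(z)=\Big\{\Big(\sqrt{\frac{n_k}N}-1\Big)z+\kappa\alpha_{(1)}(z)\Big\}1_{\{|n_k-N|\le N/4\}}.$$

Both satisfy the conditions of Lemma 6 and cost $O(1/N)$. By (4), the differences $n_k-N-\sqrt N\tilde z_{(1)}$ and $\sum\varepsilon_i-\sqrt N\tilde z_{(2)}$ are bounded on $\mathcal A$.

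Now fix a level $j$ and number its intervals $i=1,\dots,2^j$ from left to right. Put

$$Q_i=\sum_{l\le i}(R_l-\bar\varsigma_jz_l),\qquad d_i=(\varsigma_i-\bar\varsigma_j)1_{\{|\varsigma_i-\bar\varsigma_j|\le\bar\varsigma_j/2\}},\qquad y_i=Q_{i-1}+d_iz_i,$$

with $Q_0=y_0=0$. Let $\Theta(y)=\operatorname{sign}(y)(|y|-2^{3j/4})_+$, and take

$$\alpha_i(z)=\{\Theta(Q_{i-1}+d_iz)-\Theta(y_{i-1})\}/\bar\varsigma_j .$$

This function is determined by the past, and $|\alpha_i'|\le1/2$. The corrections telescope, and $Q_i=y_i+\theta_i$ on $\mathcal A$. Hence, on $\mathcal A$,

$$\Big|\sum_{l\le i}(R_l-\bar\varsigma_j\tilde z_l)\Big|=|Q_i-\Theta(y_i)|\le2^{3j/4}+C.\tag{6}$$

The sequence $Q_i$ is a martingale. By (5) and Burkholder's inequality, $\mathbb E|y_i|^{16}\le C2^{8j}$. The inequalities of Markov and Hölder then give

$$\mathbb E\Theta(y_i)^2\le C2^{8j-21j/2}=C2^{-5j/2},\qquad\mathbb E\big[d_i^21_{\{|y_i|>2^{3j/4}\}}\big]\le C(2^{-4j})^{7/8}.$$

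Level $j$ therefore costs at most $C2^j2^{-5j/2}/N_j=C2^{-j/2}/N$, and the whole cell costs at most $C/N$.

Let $\tilde W$ be $W$ with the scores replaced by the $\tilde z$. By Lemma 6 and Pinsker's inequality, the law of $(\tilde W_k)_{k\le D}$ is within $C/M$, in total variation, of the law of independent white noises.

• **The error in a cell**

Define

$$\mathcal E_k(\phi)=\xi_k(\phi v)-\sqrt N\tilde W_k(\phi v).$$

All our integrands have bounded variation, so this functional is defined path by path. First let $\phi$ be the constant $1$ or a ramp $\phi_t(u)=(u-t)_+$, $0\le t\le1$. Its Haar projection is

$$\phi^L=\int\phi+\sum_{j<L}\sum_I\beta_I\chi_I,\qquad\beta_I=2^j\int\phi\chi_I .$$

Since $\phi$ is convex with slope in $[0,1]$, the coefficients of level $j$ are monotone from left to right and bounded by $2^{-j}$. Summation by parts and (6) give, on $\mathcal A$,

$$|\xi(\phi^Lv_0)-\sqrt N\tilde W(\phi^Lv_0)|\le C+C\sum_j2^{-j}2^{3j/4}\le C.$$

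The remainder $w=\phi v-\phi^Lv_0$ is bounded by $C2^{-L}$. Thus $\xi(w)$ and $\sqrt NW(w)$ have variance at most $CMn^{-2\delta}$, and the terms of $\xi(w)$ are at most $n^{-\delta}$. Each of the two variables exceeds $1$ in absolute value only on a negligible event.

Outside another negligible event, both variables are Lipschitz in $t$ with constant at most $n^2$. Indeed, the constants are at most $C(N+an_k)$ and $C\sqrt N2^L\sup_u|W(u)|$. A union bound over a grid of mesh $n^{-2}$ and over the cells shows that, with probability $1-o(1)$, all these remainders are at most $2$. Passing from $W$ to $\tilde W$ loses at most $C/M$ in probability.

A function whose derivative has bounded variation can be written as

$$\phi=\phi(0)+\phi'(0+)\phi_0+\int_{(0,1)}\phi_t\,d\phi'(t).$$

Consequently there is an event $\mathcal B$, of probability at least $1-C/M-o(1)$, on which $\mathcal A$ holds in every cell and

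$$|\mathcal E_k(\phi)|\le C\{|\phi(0)|+|\phi'(0+)|+\operatorname{TV}(\phi')\}\tag{7}$$

for all $k$ and all such $\phi$. From now on, $\xi_k$ and $\mathcal E_k$ are formed with the original, untruncated errors.

• **Cancellation of moments**

Put $q_1=0$. If (7) fails in cell $k$, put $q_{k+1}=0$. Otherwise let $q_{k+1}$ be the polynomial of degree at most $\nu$ such that

$$\int_0^1(q_{k+1}P)(x_{k+1}(u))\,du=\mathcal E_k(P\circ x_k)\tag{8}$$

for all polynomials $P$ of degree at most $\nu$. In the basis $\{(x-x_{k+1}(0))/b\}^l$, $l\le\nu$, the Gram matrix of this system is uniformly positive definite, and the right side is bounded by (7). Hence $|q_{k+1}|\le C$ on $J_{k+1}$.

In cell $k$ set

$$\psi_k=N^{-1/2}(q_k\circ x_k)\frac v{|v|^2},\qquad\hat W_k(w)=\tilde W_k(w)+\int_0^1\psi_k\cdot w .$$

The drift $\psi_k$ is determined by the preceding cell, and $\int|\psi_k|^2\le C/N$. Reveal the cells from left to right, and add the coordinates of $\psi_k$ to the functions $\alpha$. Lemma 6 bounds the relative entropy of $(\hat W_k)$ by $CD/N\le CM^{-2}$. By maximal coupling, there are independent white noises $W_k^*$ that coincide with the $\hat W_k$, for all $k$, with probability at least $1-C/M$. Let $\mathcal B^*$ be the intersection of this event with $\mathcal B$.

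Put $\Gamma(g)=\sqrt N\sum_kW_k^*((g\circ x_k)v)$. A function $g\in\mathcal G_\nu$ vanishes on $J_D$. On $\mathcal B^*$ we therefore have

$$S_n(g)-\Gamma(g)=\sum_{k<D}\Big[\mathcal E_k(g\circ x_k)-\int_0^1(q_{k+1}g)(x_{k+1}(u))\,du\Big].$$

By (8), in the $k$-th bracket we may replace $g$ by $g-P$, where $P$ is the right Taylor polynomial of degree $\nu$ at the left end of $J_k$. Let $\omega_k$ be the mass of $|g^{(\nu+1)}|$ in the interior of $J_k\cup J_{k+1}$. On these two cells,

$$\sup|g-P|+b\sup|(g-P)'|+b\operatorname{TV}((g-P)')\le Cb^\nu\omega_k .$$

By (7) and the bound on $q_{k+1}$, the bracket is at most $Cb^\nu\omega_k$ in absolute value. Since $\sum\omega_k\le2$,

$$\sup_{g\in\mathcal G_\nu}|S_n(g)-\Gamma(g)|\le Cb^\nu\quad\text{on }\mathcal B^*.\tag{9}$$

• **Return to a fixed sample size**

Put

$$\zeta=(DN)^{-1/2}\sum_k(n_k-N),\qquad\zeta^*=D^{-1/2}\sum_kW_k^*((1,0)).$$

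On $\mathcal B^*$ every difference $n_k-N-\sqrt NW_k^*((1,0))$ is bounded, so $|\zeta-\zeta^*|\le C/M$.

Consider the points of a sample of size $n$ that fall in $\bigcup J_k$. Their law has the following density with respect to the Poisson model:

$$\mathcal L_n=\frac{\operatorname{Po}(n-DN;\ n-\sum n_k)}{\operatorname{Po}(n;\,n)},$$

where $\operatorname{Po}(\lambda;\cdot)$ is the Poisson mass function. By the local limit theorem, $\mathcal L_n=\lambda_n(\zeta)+o(1)$ uniformly, where

$$\lambda_n(y)=(1-\pi_n)^{-1/2}\exp\Big\{-\frac{\pi_ny^2}{2(1-\pi_n)}\Big\}.$$

These functions are uniformly bounded and uniformly Lipschitz.

Weighting the law of $(W_k^*)$ by $\lambda_n(\zeta^*)$ changes the variance of $\zeta^*$ to $1-\pi_n$ and leaves the orthogonal coordinates unchanged. Before weighting, $\operatorname{Cov}(\Gamma(g),\zeta^*)=(n/\pi_n)^{1/2}\mathbb Eg(X)V$. After weighting, $\Gamma$ is thus centered Gaussian with covariance

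$$n\,\mathbb E\{g_1(X)g_2(X)V^2\}-n\,\mathbb E\{g_1(X)V\}\,\mathbb E\{g_2(X)V\},$$

which is that of $G_n$.

Now weight the joint law by $1_{\mathcal B^*}\min\{\mathcal L_n,\lambda_n(\zeta^*)\}$. The result is a subcoupling of the fixed-size sample and $G_n$. Its mass is at least $1-C/M-o(1)$, and (9) holds on it. Completing it to a coupling proves (3).

To pass from (3) to (2), note that $S_n(g)$ is the integral against $g^{(\nu+1)}$ of the continuous process $t\mapsto S_n((\cdot-t)_+^\nu1_J)/\nu!$, and likewise for $G_n$. The supremum in (2) is therefore a continuous pseudometric on $C(J)$. Multiply it by $n^{\nu/2}$. Since $M$ is arbitrary and $b\le2Mn^{-1/2}$, Lemma 7 gives (2).

Finally, $U_n(t)=(nh)^{-1/2}S_n(g)$ for $g=H((t-\cdot)/h)$. This function vanishes outside $J$ when $h\le\eta$, and $[g]_\nu=h^{-\nu}[H]_\nu$. The last assertion of the theorem follows. ■

### 4.3 Proof of Theorem 2

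Put $\mu_3(x)=f(x)\mathbb E(V^3|X=x)$. This function is continuous. By (B4), it has no zero on some nondegenerate compact interval $J_0\subset(0,1)$.

**Lemma 8.** *Suppose two finite families of functions $g$ are supported on two disjoint sets, each of $X$-probability at most $q\le1/2$. Then any square integrable functions of the two corresponding families $S_n(g)$ have correlation at most $2q$ in absolute value. The same holds for $G_n$.*

**Proof.** Let $F_1,F_2$ be functions of one observation that are constant outside the respective sets. We may take these constants to be zero. Then $\operatorname{Cov}(F_1,F_2)=-\mathbb EF_1\mathbb EF_2$ and $(\mathbb EF_i)^2\le q(1-q)^{-1}\operatorname{Var}F_i$. This proves the bound for one observation.

The maximal correlation of independent pairs is the largest of the individual maximal correlations (Witsenhausen 1975), which gives the claim for $S_n$. For jointly Gaussian vectors, the maximal correlation is attained by linear functions (Kolmogorov and Rozanov 1960), which gives it for $G_n$. ■

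Fix a small $\epsilon>0$, and now put $b=\epsilon n^{-1/2}$ and $N=nb$. Then $b/h\le\epsilon$. Constants do not depend on $\epsilon$, and $n$ is large in terms of $\epsilon$.

• **Extraction of the fine scale**

Let $y_l$ be the knots of $H$, and let $w_l$ be the jumps of $H^{(\nu)}$ at these knots. Take an integer $R$ larger than the degrees of the pieces of $H$. Let $\Delta_b$ be the forward difference of step $b$ in $t$, and put

$$g_t(x)=(h/b)^\nu\Delta_b^RH\Big(\frac{t-x}h\Big),\qquad B=\Delta_1^R(\cdot)_+^\nu/\nu! .$$

Expanding $H$ in truncated powers at its knots gives

$$g_t(x)=\sum_lw_lB\Big(\frac{t-hy_l-x}b\Big)+O(b/h).\tag{10}$$

Moreover, $g_t$ vanishes outside the intervals $[t-hy_l,\ t-hy_l+Rb]$. Put

$$A(t)=S_n(g_t)=(nh)^{1/2}(h/b)^\nu\Delta_b^RU_n(t),\tag{11}$$

and define $A^*$ in the same way from $Z_n$. By Rosenthal's inequality, $A(t)$ has $L_6$ norm at most $C\sqrt N$, and so has $A^*(t)$.

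• **A cubic statistic**

Let $y_-$ and $y_+$ be the first and last knots with a nonzero jump, and let $w_-$ and $w_+$ be those jumps. Put $t'=t+h(y_+-y_-)+(R-1)b$, and define

$$T=N^{-1}\int_{J_0}A(t)^2A(t')\,dt .$$

Let $T^*$ be the same statistic formed from $A^*$. By symmetry, $\mathbb ET^*=0$.

For small $\epsilon$, only one pair of nonzero leading terms of $g_t$ and $g_{t'}$ in (10) overlaps. It consists of the term of $y_-$ in $g_t$ and the term of $y_+$ in $g_{t'}$. The function $B$ is supported on $[-R,0]$. It equals $(y+R)^\nu/\nu!$ on $[-R,-R+1]$ and $\pm|y|^\nu/\nu!$ on $[-1,0]$. Hence

$$\beta:=\int B(y)^2B(y+R-1)\,dy\ne0 .$$

The third moment of a centered sum is additive, so, uniformly on $J_0$,

$$\mathbb EA(t)^2A(t')=n\int g_t^2g_{t'}\mu_3+O(nb^2)=N\{w_-^2w_+\beta\mu_3(t)+O(\epsilon)+o(1)\}.$$

Thus $|\mathbb ET|\ge c$.

Consider the pairs $(t_1,t_2)$ for which the supports of $(g_{t_1},g_{t_1'})$ and $(g_{t_2},g_{t_2'})$ meet. They form a set of measure $O(b)$, on which the covariance of the integrands is $O(N^3)$. For all other pairs it is $O(bN^3)$, by Lemma 8. Therefore

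$$\operatorname{Var}T+\operatorname{Var}T^*\le CbN=C\epsilon^2 .$$

Under any coupling, $|T-T^*|\ge c$ with probability at least $1-C\epsilon^2$.

• **Conclusion**

Take norms on a compact subinterval of $(0,1)$ that contains $J_0$ in its interior. Hölder's inequality gives

$$|T-T^*|\le CN^{-1}\|A-A^*\|_{L_2}\big(\|A\|_{L_4}^2+\|A^*\|_{L_4}^2\big).$$

By Markov's inequality, the last factor is at most $N/\epsilon$ with probability at least $1-C\epsilon^2$. Hence $\|A-A^*\|_{L_2}\ge c\epsilon$ with probability at least $1-C\epsilon^2$. On this event, (11) yields

$$\|U_n-Z_n\|_2\ge c\epsilon(nh)^{-1/2}(b/h)^\nu=c\epsilon^{\nu+1}\rho_n .$$

Let $\epsilon\downarrow0$. ■

### 4.4 Proof of Theorem 3

The function $\theta\mapsto\int H(y)^2H(y+\theta)\,dy$ does not vanish identically, because its Fourier transform is a product of two nonzero entire functions. We can therefore choose $\theta$, $\lambda$ and a sign so that $H^\sharp=\pm\{H+\lambda H(\cdot+\theta)\}$ satisfies $\mu_3\int(H^\sharp)^3>0$ on $J_0$.

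Choose $D\asymp1/h$ points $t_j\in J_0$ such that the functions $g_j=H^\sharp((t_j-\cdot)/h)$ have disjoint supports. Put

$$A_j=S_n(g_j)=\pm(nh)^{1/2}\{U_n(t_j)+\lambda U_n(t_j+\theta h)\},$$

and define $A_j^*$ in the same way from $Z_n$. Both variables have variance $\varsigma_j^2\asymp nh$. It suffices to show that $\max_j(A_j-A_j^*)\ge c\log n$ with probability tending to one.

Replace $\varepsilon$ by $\varepsilon^*$, as in Section 4.2. This preserves the variances. With probability tending to one, it changes every $A_j$ by at most $Cnha^{3-m}=o(1)$. Lemma 5 now applies with $\ell=\log n$, because $\tau<1-2/m$. By the choice of $H^\sharp$, the corresponding numbers $\kappa_j$ are bounded below by a positive constant.

Fix $0<\delta<\tau-1/2$ and put $x=(2\delta\log n)^{1/2}$. For a small $c_0>0$ and large $n$, Lemma 5 gives

$$\mathbb P(A_j\ge\varsigma_jx+2c_0x^2)\ge\bar\Phi(x)-\bar\Phi(\ell).$$

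On the other hand,

$$\mathbb P(A_j^*\ge\varsigma_jx+c_0x^2)=\bar\Phi(x+c_0x^2/\varsigma_j).$$

For large $n$, the first probability exceeds the second by at least $n^{-\delta}(nh)^{-1/2}$.

Count the indices $j$ for which each of the two events occurs. By Lemma 8, both counts have variance at most $D+CD^2h\le CD$. The difference of their means, divided by $\sqrt D$, is at least $cn^{\tau-1/2-\delta}$, which tends to infinity. Under any coupling, the first count therefore exceeds the second with probability tending to one. In that case some $j$ satisfies

$$A_j-A_j^*\ge c_0x^2=2c_0\delta\log n .\qquad■$$
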